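# The Number of Training Sweeps in Anticipation-Based Temporal Pattern Generation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anticipation model of Wang and Yuwono learns a temporal sequence through repeated training sweeps. Its authors argued that a sequence of degree $k$ needs at most $k(k+1)/2$ sweeps, and conjectured that about $k$ are needed on average. The training time is analyzed here under their assumptions: one-shot learning, enough detectors, and a short-term memory of at least $k$ symbols. Over unrestricted alphabets, the worst case for length $N$ is $\Theta(Nk)$ sweeps for all $3\le k\le N$. When the first and last symbols are unique markers, it is $\log_{3/2}N+O(1)$ at degree two, and $(1/4+o(1))Nk$ as $k$ and $N/k^3$ tend to infinity. With a fixed alphabet of $q\ge2$ symbols between the markers, the worst case lies between constant multiples of $q^k/k^2$ and $q^k$. For long uniformly random sequences between the markers, the mean number of sweeps is asymptotically at least $\frac14\ln(q/64)$ times the mean degree. Thus the proposed bound is false, and the conjecture fails on this distribution for every constant independent of the alphabet.**

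## I. Introduction

A system that acquires temporal patterns by rehearsal is useful only if the amount of rehearsal is moderate. The difficulty of a sequence is commonly measured by its *degree* $k$, the number of preceding symbols needed to determine every next symbol [8]. It is natural to ask whether the degree also governs the time needed to learn the sequence.

Wang and Arbib [8], [9] generated sequences with detectors that are assigned to components and recognize their contexts. Ring [5] studied networks that reach further into the past by adding units. In the anticipation model of Wang and Yuwono [10], detectors are recruited by competition, and a detector lengthens its context when it anticipates the wrong symbol. The model was later developed for incremental learning [11], [7]. Mistake bounds are known for other context-based predictors [2], [4], but they concern different update rules and a single pass through the data.

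Wang and Yuwono proved that their training terminates. By an argument they describe as informal, they also obtained an upper bound of $k(k+1)/2$ sweeps [10, (18)]. They regarded this bound as loose and conjectured an average of about $k$. We know of no published correction of the bound or resolution of the conjecture.

This paper shows that the bound is false and determines what replaces it. The argument of [10] allows one detector for each context length. However, a detector that lengthens its context leaves the shorter context vacant, and every new recruit starts from length one. Over a large alphabet, nearly $N$ detectors can be made to follow the same route one after another, at two symbols per sweep. We prove that this is asymptotically the worst that can happen. Slow learning also occurs on familiar input: the list $0000,0001,\ldots,9999$ has degree five and takes at least 900 sweeps, where the proposed bound is 15.

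Sections II and III describe the network and its learning algorithm. Section IV proves the matching upper and lower bounds. Section V treats degree two, fixed alphabets, and random sequences. Section VI discusses what remains open.

## II. Network Architecture

The network of [10] holds the last $r$ input symbols in shift registers, which feed a winner-take-all layer of detectors. Each detector has a modulator that stores the symbol following the detector's latest activation. A mismatch at the modulator raises the detector's degree parameter $d$ by one.

As in the analysis of [10], we assume one-shot learning, a sufficient supply of detectors, $r\ge k$, and the masking condition [10, (15)]. Propositions 1–3 and Corollary 1 of [10], with their proofs, then give the following facts.

1) A committed detector is tuned to one word, which we call its *context*. It reaches threshold exactly when the input so far ends in that word.
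2) Among the committed detectors that reach threshold, the one with the longest context wins. If there is none, an uncommitted detector wins and is tuned to the current symbol.
3) A committed detector that wins at the $t$th symbol is retuned to the last $\min(d,t,r)$ symbols.

Nothing else about the weights is needed. All our bounds hold for every $r\ge k$.

## III. Learning Algorithm

### A. Model Definition

Let $S=p_1\cdots p_N$ and $n=N-1$. A *position* $t\in\{1,\ldots,n\}$ has *history* $H_t=p_1\cdots p_t$ and *successor* $p_{t+1}$. It is an *$A$-position* if $p_t=A$. A word is *ambiguous* if it is a suffix of two histories with different successors. The degree of $S$ is the least $k\ge1$ such that no word of length $k$ is ambiguous.

We call $S$ *marked* if its first symbol, the *cue*, and its last symbol, $\#$, each occur only once. The degree of a marked sequence is one more than the length of its longest repeated word, since the occurrences of that word must be followed by different symbols. Sequences are marked unless stated otherwise.

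A committed detector is a triple $(w,d,a)$, consisting of its context, degree parameter, and anticipated symbol. The *owner* of position $t$ is the detector with the longest context that is a suffix of $H_t$, if there is one. A *sweep* visits $t=1,\ldots,n$, performing one step at each position:

- If $t$ has no owner, a detector $(p_t,1,p_{t+1})$ is committed. This counts as a mismatch.
- Otherwise, the owner replaces $w$ by the suffix of $H_t$ of length $\min(d,t,r)$. If $a\ne p_{t+1}$, a mismatch occurs, $d$ increases by one, and $a$ becomes $p_{t+1}$.

In either case the detector *fires*. A mismatch of the second kind is a *conflict at $w$*, where $w$ is the context held before the step. Training ends with the first sweep that has no mismatch. Let $T$ be the number of sweeps before that one, and let $D$ be the number of detectors committed.

### B. Example

On the unmarked example $BABAC\#$ of [10], these rules reproduce the trace given there, ending with contexts $B$, $BABA$, $C$, and $A$.

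Now consider $BACADAEA\#$, which has degree two. The table shows the detector firing at each $A$, as it stands after the step. An asterisk indicates a mismatch.

| Sweep | First A | Second A | Third A | Fourth A |
|---|---|---|---|---|
| 1 | (A,1,C)* | (A,2,D)* | (DA,3,E)* | (A,1,#)* |
| 2 | (A,2,C)* | (CA,3,D)* | (ADA,3,E) | (A,1,#)* |
| 3 | (A,2,C)* | (ACA,3,D) | (ADA,3,E) | (EA,3,#)* |
| 4 | (A,1,C)* | (ACA,3,D) | (ADA,3,E) | (AEA,3,#) |

After $k(k+1)/2=3$ sweeps the first $A$ has no owner, so the network cannot generate the sequence.

## IV. Analysis of the Algorithm

We first prove an upper bound and then construct sequences that attain it. The results are collected in Theorem 1.

*Proposition 1:*

(a) Contexts are always distinct, and a detector loses a position only when its own context grows. Each detector owns the position of its latest firing. Hence $D\le n$, and successive firings of a detector are at most $n$ steps apart.

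(b) Conflicts occur only at ambiguous contexts. A context grows by one symbol at a time, and only at the detector's next firing after a conflict. A detector has at most $j+1$ conflicts at contexts of length at most $j$. No context is longer than $k+1$.

(c) When training ends, every position has an owner that anticipates its successor.

*Proof:* Suppose a context grows from $w$ to $w'$ at position $t$. No other context is a suffix of $w'$ longer than $w$, since it would have won at $t$. So the growing detector neither ties nor overtakes a detector that previously beat it at any position. A new detector has an unused context of length one and acquires only unowned positions. This proves (a).

At a conflict, the context is a suffix of the histories of two successive firings with different successors, so it is ambiguous. A context that contains the cue or has length $r$ is unambiguous and cannot grow. For any other context, retuning gives $|w|=d$. The step therefore ends with $d=|w|+1$ if it is a conflict, and with $d=|w|$ otherwise. Since $d-1$ counts the detector's past conflicts, and ambiguous words have length at most $k-1$, (b) follows.

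In a sweep without mismatches, a detector can grow only at its first firing. It therefore keeps every position at which it fires, which proves (c). Q.E.D.

The next proposition shows that training time is controlled by the suffixes of a single word. Its proof traces events backward in time, in the manner of the delay-sequence arguments of packet routing [6].

*Proposition 2:* Let $t_z$ be the position of the last firing of detector $z$. There is a word $v$ of length at most $k-1$ such that

$$T\le\frac12\sum_z\lambda_z+\frac{7D+9}{2},\tag{1}$$

where $\lambda_z$ is the length of the longest common suffix of $v$ and $H_{t_z}$.

*Proof:* If there is no conflict, then $T=1$. Otherwise, number the steps consecutively across sweeps, and let $\tau_1$ be the last conflict. No context grows after step $\tau_1+n$, and every position has an owner by step $\tau_1+2n$. Thus

$$T\le\tau_1/n+3.\tag{2}$$

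Call two positions *joined* when no context is a suffix of exactly one of their histories. Equivalently, they have the same owner or both have none.

1°. *The backward trace.* Suppose $\tau_i$ is a conflict. Consider the pair formed by its position and the position of the same detector's previous firing. The pair has different successors and is joined just before step $\tau_i$. Let $v_i$ be the longest common suffix of the two histories. Let $\sigma_i<\tau_i$ be the last step just before which the pair was not joined. If there is no such step, put $\sigma_i=0$ and $m=i$, and stop.

Otherwise, some detector $z_i$ grows in step $\sigma_i$ from a context $u_i$ that is a suffix of exactly one of the two histories. Then $v_i$ is a proper suffix of $u_i$. By Proposition 1, the previous firing of $z_i$ was a conflict, at a step $\tau_{i+1}$ with $\sigma_i-n\le\tau_{i+1}<\sigma_i$. We continue the trace from it.

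That conflict occurred at $u_i$, or at $u_i$ with its first symbol removed. Consequently

$$v_i\text{ is a suffix of }v_{i+1},\qquad |v_i|+1\le|u_i|\le|v_{i+1}|+1.\tag{3}$$

Take $v=v_m$. It is ambiguous, so $|v|\le k-1$. For $i<j<m$, (3) gives $|u_i|\le|u_j|$, although $z_j$ had outgrown $u_j$ before step $\sigma_i$. So $z_i\ne z_j$, and $m\le D+1$.

2°. *Counting conflicts.* In steps $\sigma_i+1,\ldots,\tau_i$, the two positions of the $i$th pair are visited alternately. Call the interval after one such visit, up to and including the next, a *gap*. There are at least $2(\tau_i-\sigma_i)/n-3$ gaps for this pair. All gaps are disjoint, and $\sum_i(\tau_i-\sigma_i)\ge\tau_1-(m-1)n$. Their total number is therefore at least

$$2\tau_1/n-2(m-1)-3m\ge 2\tau_1/n-5D-3.$$

If the same detector fires at both ends of a gap, it has a conflict in the gap. Its context just before the second visit is a suffix of $v_i$, so the conflict occurs at a suffix of $v$.

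If different detectors fire at the two ends, the first owned both positions just after its firing, and its context ceases to be a suffix of $v_i$ during the gap. By (3), its context is then never a suffix of any $v_j$ with $j\le i$ again. This case therefore arises at most once per detector.

So at least $2\tau_1/n-6D-3$ conflicts occur at suffixes of $v$. Every context ever held by $z$ is a suffix of $H_{t_z}$, so by Proposition 1(b), $z$ has at most $\lambda_z+1$ of these conflicts. Together with (2), this gives (1). Q.E.D.

*Corollary 1:* $T\le Nk/4+4N$.

*Proof:* We may assume that $v$ is nonempty. Let it end in exactly $j$ copies of a symbol $A$. Only $A$-positions contribute to $\sum_z\lambda_z$, each at most once.

A maximal run of $A$ has length $L\le k$, since $A^{L-1}$ is repeated. Its $i$th position contributes at most $\min(i,j)$ if $i\ne j$, and less than $k$ if $i=j$. The run thus contributes at most

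$$1+\cdots+(L-1)+k\le k(L+1)/2.$$

The runs, each taken with its following symbol, are disjoint. Hence $\sum_z\lambda_z\le Nk/2$. Now use (1) and $D\le N-1$. Q.E.D.

We turn to lower bounds. The plan is to let one exceptional position drive detectors away from the context $A$, one at a time.

Fix an $A$-position $\mu$. The *depth* of another $A$-position $t$ is the length $h$ of the longest common suffix of $H_t$ and $H_\mu$. Its *branch word* is the suffix of $H_t$ of length $h+1$. The positions whose histories end in this word all have the same branch word, and form the *class* of $t$.

Suppose certain classes are designated *free*. Call a detector *retired* if it will never lose a position, and its context is a suffix neither of $H_\mu$ nor of the history of a free position. The network is *ready* if it is about to visit $\mu$ and the following conditions hold.

1) All free positions have one successor $a$, which differs from the successor of $\mu$.
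2) In a free class with several members, the branch word is always preceded by the same symbol.
3) One detector is $(A,1,a)$. All other detectors with contexts ending in $A$ are retired, and they own all $A$-positions except $\mu$ and the free ones.

List the free positions in cyclic order, starting after $\mu$. For $j=1,3,5,\ldots$ in turn, search for a *target* as follows.

- Let $f_j$ be the first listed position of depth at least $j$. If its depth is $j$, it is the target.
- Otherwise, let $g_j$ be the first position after $f_j$ of depth at least $j+1$. If its depth is $j+1$, it is the target. If not, go on to $j+2$.

*Proposition 3:* Suppose the network is ready, every position requested by this search exists, and the target has depth $h$. Suppose also that the last listed position is not in the target's class. Then the next $\lceil h/2\rceil$ visits to $\mu$ are conflicts. Just before the following visit the network is ready again, with the target's class no longer free.

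*Proof:* Let $w_j$ be the suffix of $H_\mu$ of length $j$, and let $b$ be the successor of $\mu$. The first visit to $\mu$ turns $(A,1,a)$ into $(w_1,2,b)$. Call this detector the leader.

Suppose the leader leaves $\mu$ as $(w_j,j+1,b)$, with $j$ odd. It owns $\mu$ and the free positions of depth at least $j$, so it next fires at $f_j$. There it grows and has a conflict. If $f_j$ has depth $j$, the new context is its branch word.

Otherwise the leader becomes $(w_{j+1},j+2,a)$ and next fires at $g_j$, where it grows without a conflict. If $g_j$ has depth $j+1$, the new context is its branch word. If not, the leader is $(w_{j+2},j+2,a)$ until it reaches $\mu$, where a conflict makes it $(w_{j+2},j+3,b)$. The limit $r$ never intervenes, because $w_h$ is ambiguous and so $h+1\le k$.

Thus the leader acquires the target's branch word after $\lceil h/2\rceil$ conflicts at $\mu$. It has no later conflicts and grows at most once more. By condition 2, it keeps the whole class and is retired.

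After the leader leaves the context $A$, the first visit to an unowned free position commits a new detector $(A,1,a)$. This happens no later than the visit to the last listed position that follows the leader's retirement. The new detector fires only at free positions while the leader owns $\mu$, so it is unchanged when it first reaches $\mu$. Q.E.D.

*Proposition 4:* For every odd $k\ge3$ and every $R\ge3$, there is a sequence of degree $k$ and length $Rk$ with

$$T\ge(R-2)(k^2-1)/8.$$

*Proof:* Write $k=2L+1$. With distinct new symbols $x_i$, take

$$S=x_1(AB)^L\,x_2(AB)^L\cdots x_{R-1}(AB)^L\,x_R(AB)^{L-1}A\#.$$

Its longest repeated word is $(AB)^L$. Let $\mu$ be the last $A$, and let all other $A$-positions be free. The $i$th $A$ of a block has depth $2i-1$ and is alone in its class. The network is ready at its first visit to $\mu$.

Suppose the first free position lies in one of the first $R-2$ blocks. Each requested $g_j$ exists, because the last $A$ of block $R-1$ is free. All depths are odd, so no $g_j$ is the target. The target is therefore the first free position. By Proposition 3, each of these $R-2$ blocks accounts for $1+\cdots+L=(k^2-1)/8$ sweeps. Q.E.D.

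This construction uses only half of the positions, and so loses a factor of two. To use nearly all of them we replace $(AB)^L$ by a run of $A$. The end of every run is then exceptional, and must be concealed by a detector installed in advance.

*Proposition 5:* For every even $L\ge4$ and every $R\ge1$, there is a sequence of degree $L+4$ and length $R(L+2)+O(L^3)$ with

$$T\ge(R-1)L^2/4.$$

*Proof:* Define the blocks

$$U_X=XXA^LB,\qquad U_Y=YYA^LB,\qquad V_j=E_jAB.$$

The sequence begins with stages $j=1,\ldots,L$:

- For odd $j$, stage $j$ consists of $(j+3)/2$ copies of $U_X$, followed by $V_j$.
- For even $j<L$, it consists of $V_j$, then $j/2+1$ copies of $U_Y$, then $V_j$.
- Stage $L$ consists of $L/2+1$ copies of $U_X$.

Next come the block $A^{L-1}B$, one copy of $U_Y$, $R$ copies of the block $A^LB$, and finally $\#$. Before every block we insert a symbol used nowhere else. The longest repeated word has length $L+3$, so the degree and length are as stated.

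1°. *The stages during the first sweep.* We consider only detectors whose contexts end in $A$. Say that a detector *takes* $XA^i$ or $YA^i$, for $i<L$, when it acquires that context. It then owns the corresponding positions forever, because the word is unambiguous and always has the same preceding symbol. Likewise, a detector $(E_iA,2,B)$ takes $E_iA$ and never changes.

We claim that after stage $j<L$, the detectors are exactly those that have taken the following words with $i\le j$: all $E_iA$, all $XA^i$ with $i$ odd, and all $YA^i$ with $i$ even.

Consider a leader $(A^h,h+1,B)$ at the start of a block $U_Z$, where $Z$ is $X$ or $Y$. The learning rules give three transitions.

(i) Suppose $h\le L-3$, $ZA^h$ is taken, and $ZA^{h+1}$ is not. The leader grows with a conflict at the $(h+1)$st $A$, grows again at its next firing, and has a conflict at the last $A$. It ends the block as $(A^{h+2},h+3,B)$.

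(ii) If $h<L$ and $ZA^h$ is not taken, the leader takes it.

(iii) If $h=L-1$ and $ZA^h$ is taken, the leader fires only at the last $A$. It becomes $(A^L,L,B)$ and never changes again.

In an odd stage $j$, the first $U_X$ commits a detector at its first or second $A$ and leaves it as $(A,2,B)$. The remaining copies apply (i) exactly $(j-1)/2$ times and then (ii), so $XA^j$ is taken.

In an even stage $j<L$, the first $V_j$ commits $(A,1,B)$. In the first $U_Y$ this detector has conflicts at the first and last $A$, and ends as $(A^2,3,B)$. The remaining copies apply (i) exactly $j/2-1$ times and then (ii), so $YA^j$ is taken.

In both cases a second detector $(A,1,A)$ is committed no later than the second $A$ of the last copy. Its first conflict is at the last $A$ of that copy, which the leader has just released. It becomes $(A,2,B)$, and the closing $V_j$ turns it into $(E_jA,2,B)$. This proves the claim.

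Stage $L$ begins like an odd stage, applies (i) exactly $L/2-1$ times, and ends with (iii). The second detector never meets the end of a run, and remains $(A,1,A)$.

2°. *The remaining training.* Let $\mu$ be the last $A$ of the block $A^{L-1}B$. Declare free every other $A$-position whose history ends neither in a taken word nor in $A^L$. All these positions have successor $A$, and the network is ready at its first visit to $\mu$. A free position that is the $i$th of its run has depth $i$.

Number the runs after $\mu$ from $0$ to $R$. The list begins with depths $1,3,\ldots,L-1$ in run $0$. It continues with all depths $1,\ldots,L-1$ in each of the runs $1,\ldots,R$. Its last member is $\mu-1$, which is alone in its class.

Suppose the list begins with the odd depths of run $i-1$, followed by all depths of run $i$. The targets then come in the following order.

- First come depths $1,3,\ldots,L-3$ of run $i-1$. While two positions of this run remain, $f_j$ and $g_j$ are the first two, and both have odd depth.
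- Next come depths $2,4,\ldots,L-2$ of run $i$. Now $f_j$ is the remaining position of run $i-1$, of depth $L-1$. The position $g_j$ has depth $j+1$ if that depth is still free in run $i$, and depth $j+2$ otherwise.
- Last comes the remaining position of run $i-1$, since the search now reaches $j=L-1$.

The list then begins with the odd depths of run $i$. By induction, every free position of runs $1,\ldots,R-1$ becomes a target in turn. By Proposition 3, each of these runs accounts for $\sum_{h=1}^{L-1}\lceil h/2\rceil=L^2/4$ sweeps. Q.E.D.

*Theorem 1:* Let $F(N,k)$ be the largest $T$ among marked sequences of length at most $N$ and degree at most $k$, over any alphabet. Then $F(N,k)=\Theta(Nk)$ uniformly for $3\le k\le N$, and

$$\frac{Nk}{4}-2N-O(k^4)\le F(N,k)\le\frac{Nk}{4}+4N.\tag{4}$$

In particular, $F(N,k)=(1/4+o(1))Nk$ when $k\to\infty$ and $N/k^3\to\infty$.

*Proof:* The upper bound is Corollary 1.

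For the order of growth, assume $N\ge9$. Let $k'$ be the largest odd integer not exceeding $\min(k,N/3)$, and let $R=\lfloor N/k'\rfloor$. Then $k'\ge k/5$ and $R-2\ge N/(4k')$. Proposition 4 gives $F(N,k)\ge Nk'/36\ge Nk/180$.

The lower bound in (4) is trivial if $k<8$ or if $N$ is at most a constant multiple of $k^3$. Otherwise apply Proposition 5 with the even $L\in\{k-5,k-4\}$ and the largest $R$ that fits. Since $L^2/(L+2)\ge L-2\ge k-7$, we obtain $T\ge(N-O(k^3))(k-7)/4$. Q.E.D.

*Corollary 2:* For $3\le k\le N$, the worst case over all sequences, marked or not, is also $\Theta(Nk)$.

*Proof:* Proposition 1(a) does not use the markers, nor does the fact that conflicts occur at ambiguous contexts. If a detector keeps context $w$ through a conflict, then $d>|w|$. After that it keeps $w$ only while it fires at the single position $t=|w|$. It thus has at most three conflicts at each context, and fewer than $3k$ mismatches in all. Hence $T\le3Nk$. Q.E.D.

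## V. Other Model Properties

### A. Sequences of Degree Two

*Proposition 6:* $F(N,2)=\log_{3/2}N+O(1)$.

*Proof:* Detectors whose contexts end in different symbols do not interact. Consider a symbol $A$ with $m\ge2$ occurrences. No word of length two repeats, so these occurrences have distinct predecessors and distinct successors.

Call an occurrence removed once it has an owner with context longer than one. This is permanent, and the owner fires nowhere else. While at least two occurrences remain, visits to them repeat a cycle of three: a commitment, a conflict, and a removal. This is the Josephus elimination with step three [3].

If $m_s\ge2$ occurrences remain after sweep $s$, then sweep $s+1$ has a mismatch and $|m_{s+1}-2m_s/3|\le2/3$. So $m_s$ stays within $2$ of $(2/3)^sm$ until one occurrence remains. Once at most three remain, mismatches cease within $O(1)$ sweeps. The symbol thus needs $\log_{3/2}m+O(1)$ sweeps. Finally, $m\le N$, and the sequence $x_1Ax_2A\cdots x_mA\#$ has length $2m+1$. Q.E.D.

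### B. Fixed Alphabets

The sequences of Section IV use many distinct symbols. Over a fixed alphabet, counting already takes time exponential in the degree. Counters with separators are a familiar way of making all windows of a sequence distinct (compare [1]). We write $@$ for the cue.

*Proposition 7:* Let $b,e\ge2$, and let $u_0,\ldots,u_{b^e-1}$ be the $e$-digit numerals in base $b$, in increasing order. With a separator symbol $K$, the sequence

$$@\,u_0Ku_1K\cdots Ku_{b^e-1}\#$$

has degree $e+1$ and satisfies $T\ge(b-1)b^{e-2}$.

*Proof:* The last $j$ digits of $u_i$ and the first $e-j$ digits of $u_{i+1}$ determine $i$. Indeed, if those $j$ digits are not all $b-1$, the two numerals share their first $e-j$ digits. Otherwise, $u_{i+1}$ is the least numeral with the given prefix. Hence no word of length $e+1$ repeats. The word $0^{e-1}K$ does repeat, so the degree is $e+1$.

Group the $b^e-1$ $K$-positions by their last $e$ symbols. Within each of the $b^{e-1}$ groups, successors are distinct. By Proposition 1(c), at most one position in a group has a final owner with context length at most $e$. Longer contexts occur only once in the sequence. So at least $b^e-b^{e-1}-1$ detectors outgrow the context $K$.

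Call two consecutive visits to $K$-positions a *change* if their successors differ. The first conflict of each of these detectors requires a change while that detector holds the context $K$. Contexts are distinct, so different detectors require different changes. The first $T$ sweeps contain $bT-1$ changes, and the bound follows. Q.E.D.

*Theorem 2:* Fix $q\ge2$. Let $F_q(k)$ be the largest $T$ among marked sequences of degree at most $k$ that use at most $q$ symbols besides the markers. There are positive constants $c_q$ and $C_q$ such that

$$c_q\,q^k/k^2\le F_q(k)\le C_q\,q^k.$$

*Proof:* For the upper bound use (1). At most $k+1$ of the positions $t_z$ are at most $k+1$. The histories of the others end in words of length $k+1$ without markers. These words are distinct, because the positions have different owners and no context is longer than $k+1$. At most $q^{k+1-j}$ of them have $\lambda_z\ge j$. Thus $D$ and $\sum_z\lambda_z$ are both $O(q^{k+1})$.

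For the lower bound we may take $k$ large. Put $\ell=\lceil\log_q2k\rceil\ge2$ and $e=k-2\ell-1$. In the sequence of Proposition 7 with $b=q$, keep only the numerals that do not contain $0^\ell$, and replace $K$ by the word $\kappa=10^\ell1$.

The word $0^\ell$ now occurs only inside separators. Every window of length $k=e+2\ell+1$ without markers contains it, and so reveals its alignment. The window also contains a whole numeral, or a suffix of one with the complementary prefix of the next. The decoding in Proposition 7 still works, since replacing a suffix of a retained numeral by digits $q-1$ gives a retained numeral. Hence the degree is at most $k$.

Consider the words $s$ of length $e-1$ that begin with $1$, avoid $0^\ell$, and do not consist entirely of the digit $q-1$. Their number is at least

$$q^{e-2}(1-eq^{-\ell})-1\ge q^{e-2}/2-1.$$

The words $0s\kappa$ and $1s\kappa$ occur with successors $0$ and $1$. By Proposition 1(c), some final context ends in $s\kappa$. So each $s$ supplies a different detector that outgrows $\kappa$.

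The last firing of such a detector before it outgrows $\kappa$ is a conflict at $\kappa$ or at $0^\ell1$. That firing and the preceding one are both at ends of separators. Between them there is therefore a change of successor between consecutive separators, while the detector holds one of these two contexts. Each change serves at most two detectors, and there are at most $qT$ changes. Therefore $2qT\ge q^{e-2}/2-1$. Since $q^{2\ell}\le(2kq)^2$, the lower bound follows. Q.E.D.

### C. Average Training Time

The conjecture in [10] does not specify a distribution, and we take independent uniform symbols. The obstacle here is of a different kind. Nearly every position needs its own detector, and each detector that has found its position uses up a firing in every later sweep.

*Proposition 8:* Fix $\ell\ge1$, and call a detector *long* if its context is longer than $\ell$. Let $Q$ be the number of distinct words of lengths $1,\ldots,\ell$ that are suffixes of histories. If training ends with $n-G$ long detectors, then

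$$T+1\ge(\ell+1)\ln\frac{n}{G+Q}.$$

*Proof:* A detector does not grow at its first two firings, so it needs at least $\ell+2$ firings to become long. Give a detector that has fired $f$ times the weight $\min(1,f/(\ell+2))$. After sweep $s$, let $\Phi_s$ be the total weight and $B_s$ the number of long detectors. Contexts are distinct, so $B_s\le\Phi_s\le B_s+Q$.

Put $Y_s=n+Q-\Phi_s$. Each long detector fires in the next sweep without gaining weight. Hence

$$Y_s-Y_{s+1}\le\frac{n-B_s}{\ell+2}\le\frac{Y_s}{\ell+2}.$$

It follows that

$$G+Q\ge Y_{T+1}\ge n\left(1-\frac1{\ell+2}\right)^{T+1}\ge n\exp\left(-\frac{T+1}{\ell+1}\right).$$

Taking logarithms gives the result. Q.E.D.

*Theorem 3:* Let $S=@X_1\cdots X_m\#$, where the $X_i$ are independent and uniform on $q\ge64$ symbols and $m\ge q^{3/2}$. Then

$$\mathbb E\,k\le2\log_qm+2,\qquad \mathbb E\,T\ge\frac12\left(\log_qm-\frac12\right)\ln\frac q{64}-1.$$

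In particular, $\liminf_{m\to\infty}\mathbb E\,T/\mathbb E\,k\ge\frac14\ln(q/64)$.

*Proof:* Let $Z_j$ count the ordered pairs of distinct places at which the same word of length $j$ occurs. Two given windows agree with probability $q^{-j}$, even if they overlap, as is seen by revealing the symbols from left to right. So $\mathbb E Z_j\le m^2q^{-j}$ and $\Pr(k>j)\le m^2q^{-j}/2$. Summing this estimate over $j\ge\lceil2\log_qm\rceil$ gives the first inequality.

Let $\ell=\lfloor\log_qm-1/2\rfloor\ge1$, and note that $Q\le2q^\ell+\ell\le3q^\ell$. The number $G$ is the sum of two parts, which we bound using Proposition 1(c).

The first part is $\sum(y-1)$ over the long detectors, where $y$ is the number of positions owned. These positions share their last $\ell+1$ symbols and their successor. So this part is at most $Z_{\ell+2}/2$.

The second part counts the positions whose owners are not long. Group them by their last $\min(\ell,t)$ symbols. There are at most $Q$ groups, and at most $q^\ell$ of them have several members. Each group has one owner, and hence one successor. If $y$ now denotes group size, then $\sum(y-1)^2\le Z_{\ell+1}$. By the Cauchy–Schwarz inequality, this part is at most $Q+\sqrt{q^\ell Z_{\ell+1}}$.

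Our choice of $\ell$ gives $q^\ell\le m/\sqrt q$ and $q^{\ell+2}\ge m\sqrt q$. Therefore

$$\mathbb E(G+Q)\le6q^\ell+\frac m{\sqrt q}+\frac{m^2}{2q^{\ell+2}}\le\frac{8m}{\sqrt q}.$$

Proposition 8 and Jensen's inequality give $\mathbb E\,T+1\ge(\ell+1)\ln(\sqrt q/8)$. The second inequality follows because $\ell+1\ge\log_qm-1/2$. Q.E.D.

For example, when $m=q^2$ the mean degree is at most six, while the mean number of sweeps tends to infinity with $q$.

## VI. General Discussion

The convergence theorem of [10] is unaffected by these results. The degree determines how much short-term memory the network needs. Training time depends also on how many detectors must pass through the same contexts, and on how often the successors of those contexts change within a sweep. A context with a single exceptional successor can keep the network busy for a number of sweeps proportional to $Nk$. A guarantee polynomial in $k$ alone would require a different learning rule, even with only two symbols between the markers.

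Three questions remain open. First, the constant $1/4$ is established only when $N/k^3\to\infty$. If $k$ and $N/k$ merely tend to infinity, Proposition 4 and Corollary 1 place it between $1/8$ and $1/4$. Second, Theorem 2 leaves a gap of a factor $k^2$. Third, Theorem 3 excludes an average of $Ck$ sweeps with $C$ independent of the alphabet, but it does not decide whether the average is $O(k)$ for each fixed alphabet.

## References

[1] R. Berkowitz and S. Kopparty, "Robust positioning patterns," in *Proc. 27th ACM-SIAM Symp. Discrete Algorithms*, 2016.

[2] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "Individual sequence prediction using memory-efficient context trees," *IEEE Trans. Inf. Theory*, vol. 55, pp. 5251–5262, 2009.

[3] R. L. Graham, D. E. Knuth, and O. Patashnik, *Concrete Mathematics*, 2nd ed. Reading, MA: Addison-Wesley, 1994.

[4] V. Kosoy, "Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences," arXiv:2603.26852, 2026.

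[5] M. Ring, "Learning sequential tasks by incrementally adding higher orders," in *Advances in Neural Information Processing Systems 5*, 1992.

[6] E. Upfal, "Efficient schemes for parallel communication," *J. ACM*, vol. 31, pp. 507–517, 1984.

[7] D. L. Wang, "Anticipation model for sequential learning of complex sequences," in *Sequence Learning*, Lecture Notes in Computer Science, vol. 1828. Berlin: Springer, 2000, pp. 53–79.

[8] D. L. Wang and M. A. Arbib, "Complex temporal sequence learning based on short-term memory," *Proc. IEEE*, vol. 78, pp. 1536–1543, 1990.

[9] ——, "Timing and chunking in processing temporal order," *IEEE Trans. Syst. Man Cybern.*, vol. 23, pp. 993–1009, 1993.

[10] D. L. Wang and B. Yuwono, "Anticipation-based temporal pattern generation," *IEEE Trans. Syst. Man Cybern.*, vol. 25, pp. 615–628, 1995.

[11] ——, "Incremental learning of complex temporal patterns," *IEEE Trans. Neural Networks*, vol. 7, pp. 1465–1481, 1996.
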